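\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\En}{\mathcal E}
\newcommand{\bt}{\bar\theta}

\begin{document}
\begin{frontmatter}

\title{Relaxed Kaczmarz-Tanabe cycles for least-squares problems and their convergence theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On an inconsistent system, the limit of the Kaczmarz-Tanabe method is in general not a least-squares solution. For $m$ normalized equations, we show that its residual can exceed the minimum by the factor $1/\sin(\pi/2m)$ and by no more. The classical remedy, a small constant relaxation parameter, can require order $m^2$ row steps where the randomized Kaczmarz rate predicts order $m$. We show that this conflict between accuracy and speed can be removed, up to logarithms, by changing the cycle. Let $A$ be a real matrix with $m$ non-zero rows and scaled condition number $\kappa_F$, and let $0<\varepsilon\le1/2$. Then there is a fixed cycle of
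$3\kappa_F^2+O(m\varepsilon^{-1}\ln(1/\varepsilon)\ln(\kappa_F/\varepsilon))$
under-relaxed row projections with two properties, valid for all right-hand sides at once. Each cycle at least halves the squared distance to the limit, and the squared residual of the limit is at most $1+\varepsilon$ times the minimum. No averaging, column action or auxiliary vector is used. The terms $\kappa_F^2$ and $m$ are both necessary in the worst case. At the price of further logarithms and a factor $\varepsilon^{-2}$, the cycle can be drawn at random using only the row norms.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Image reconstruction from projections leads to a linear system
\begin{align}\label{system}
  Ax=b,\qquad A=(a_1,\ldots,a_m)^T\in\mathbb R^{m\times n},
\end{align}
which is usually inconsistent because $b$ is measured. The natural target is then $x^\dagger=A^\dagger b$. Throughout, $A$ has no zero row, $\|\cdot\|$ is the $2$-norm, $\sigma$ is the smallest non-zero singular value of $A$, and $\kappa_F=\|A\|_F/\sigma$.

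The relaxed Kaczmarz method \cite{Kaczmarz,Natterer} performs the steps
\begin{align}\label{step}
  x_t=x_{t-1}+\omega_t\frac{b_{i_t}-\langle a_{i_t},x_{t-1}\rangle}{\|a_{i_t}\|^2}\,a_{i_t}.
\end{align}
We call a finite list $((i_t,\omega_t))_{t=1}^N$ a \emph{cycle} of length $N$. Running it once from $x_0=y$ gives $y^+=x_N$, and repeating it gives the \emph{Kaczmarz-Tanabe iteration} $y_{k+1}=y_k^+$. The classical method uses the rows $1,\ldots,m$, and the symmetric method uses $1,\ldots,m,m-1,\ldots,2$, both with $\omega_t=1$. Kang \cite{Kang} wrote these two iterations in the matrix-vector form of the simultaneous (SIRT) methods, with a matrix that can be stored and reused for every $b$. He named the least-squares problem and the regularization theory as the aims of this approach.

Tanabe \cite{Tanabe} proved that the classical iteration converges for every $b$, but its limit is in general not $x^\dagger$. Censor, Eggermont and Gordon \cite{CEG} showed that, for normalized rows, the limit tends to a least-squares solution as a constant relaxation parameter tends to zero; see also \cite{HN}. The iteration then becomes arbitrarily slow. This raises the question of whether a Kaczmarz-Tanabe iteration can be accurate and fast at the same time. Our main result says that it can, for every matrix.

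\begin{thm}\label{thm.main}
Let $\theta>0$, $0<\varepsilon\le1/2$ and $L=\ln\big((2+\theta\|A\|_F^2)/\varepsilon\big)$. There is a cycle, depending only on $A,\theta,\varepsilon$, with all $\omega_t\in(0,1)$ and length
\begin{align}\label{length}
  N\le3\theta\|A\|_F^2+C_0\,m\,\varepsilon^{-1}\ln(1/\varepsilon)\,L,
\end{align}
such that for all $b\in\mathbb R^m$ and all $x,y\in\mathbb R^n$,
\begin{align}\label{prox}
  \theta\|Ay^+-b\|^2+\|y^+-x\|^2\le(1+\varepsilon)\theta\|Ax-b\|^2+\|y-x\|^2.
\end{align}
Here $C_0$ is an absolute constant.
\end{thm}

With $\varepsilon=0$, \eqref{prox} is the basic inequality satisfied by the minimizer $y^+$ of the Tikhonov functional $\theta\|Ax-b\|^2+\|x-y\|^2$. Thus a cycle of row projections nearly matches the guarantee of an implicit Tikhonov step. At a fixed point, \eqref{prox} says that the squared residual is within $1+\varepsilon$ of the minimum, whatever the condition number. For $\theta=\sigma^{-2}$ it also shows that each cycle at least halves the squared distance to the limit. For comparison, the bound of Strohmer and Vershynin \cite{SV} for randomized Kaczmarz halves the expected squared error of a consistent system in about $\kappa_F^2\ln2$ steps.

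We now describe earlier work. On noisy data, randomized Kaczmarz reaches only a ball around $x^\dagger$ \cite{Needell,Bergou}. The error can be reduced further by averaging \cite{EGW} or by decreasing relaxation parameters \cite{MM,BORK}, and geometrically decreasing steps are known to benefit the last iterate of stochastic gradient descent \cite{GKKN}. These results bound an expectation for given data and do not concern a stationary iteration. The extended Kaczmarz methods \cite{Popa,ZF} converge to $x^\dagger$ exactly, but they also act on the columns and keep a second vector. For fixed orders and consistent systems, rates are studied in \cite{OZ,YD}. On some matrices, every single sweep and every symmetric sweep is slower than the randomized method by a factor of order $m^2$ \cite{SY,XXS}. We know of no earlier result giving a fixed cycle with the two properties above.

Our construction adapts the barrier method of Batson, Spielman and Srivastava \cite{BSS}, with a smoothed extreme eigenvalue as in \cite{ALO}. Those works select the terms of a sum of fixed rank-one matrices. Here we select the factors of a product, and each choice changes all later terms. The new ingredient is an energy for the reversed cycle in which the Tikhonov parameter grows from step to step. Each row step changes this energy by an indefinite form of rank at most two, and the effect on a determinant can be computed exactly.

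The paper is organized as follows. Section \ref{sec.form} gives the standard form of a cycle and the exact worst-case accuracy of the classical method. Section \ref{sec.main} proves Theorem \ref{thm.main} and a randomized version. Section \ref{sec.conv} derives the convergence theory, including the reversed and symmetric cycles. Section \ref{sec.alg} lists the algorithms, and Section \ref{sec.tests} obtains lower bounds from explicit test problems.

\section{The standard form of a cycle and the accuracy of its limit}\label{sec.form}

Let $G=AA^T$ and $\tau_t=\omega_t/\|a_{i_t}\|^2$, and let $\mathbf e_i$ be the $i$th unit vector of $\mathbb R^m$. The following lemma extends the standard form of \cite{Kang} to arbitrary cycles. It rests on the known equivalence between Kaczmarz and SOR steps \cite{BE,Natterer}.

\begin{lem}\label{lem.form}
Every cycle has a matrix $B\in\mathbb R^{m\times m}$, independent of $b$, such that
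\begin{align}\label{standard}
  y^+=y+A^TB(b-Ay).
\end{align}
For any $v,w\in\mathbb R^m$, the steps
\begin{align}\label{dualstep}
  v\leftarrow v-\tau_t(w+Gv)_{i_t}\mathbf e_{i_t},\qquad t=1,\ldots,N,
\end{align}
take $v$ to $v-B(w+Gv)$. The reversed cycle has the matrix $B^T$.
\end{lem}

\begin{proof}
Write $x_t=x_{t-1}+\lambda_ta_{i_t}$. Then
\[
  \lambda_t/\tau_t+\sum_{j<t}G_{i_ti_j}\lambda_j=(b-Ay)_{i_t}.
\]
Let $S$ have the rows $\mathbf e_{i_t}^T$, let $D=\operatorname{diag}(1/\tau_t)$, and let $K$ be the strictly lower triangular part of $SGS^T$. Then \eqref{standard} holds with $B=S^T(D+K)^{-1}S$. The increments in \eqref{dualstep} satisfy the same recursion with $-(w+Gv)$ in place of $b-Ay$. Reversing the cycle replaces $K$ by $K^T$.
\end{proof}

\begin{defn}
Let $Q=I-A^TBA$ and $\varrho=\|Q|_{R(A^T)}\|$. We call the cycle \textbf{convergent} if $\varrho<1$. In that case $y_k\to y_\infty=P_{N(A)}y_0+Tb$, where
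\[
  T=\big((I-Q)|_{R(A^T)}\big)^{-1}A^TB
\]
is \textbf{Tanabe's inverse}. The \textbf{accuracy} of the cycle is $\mu=\|A(T-A^\dagger)\|$.
\end{defn}

Since $TA=A^\dagger A$, we have $(T-A^\dagger)b=(T-A^\dagger)(b-Ax^\dagger)$. Hence $\mu$ is the smallest non-negative number such that
\begin{align}\label{mu}
  \|Ay_\infty-b\|^2\le(1+\mu^2)\|Ax^\dagger-b\|^2\qquad\text{for all }b.
\end{align}

The sweep $1,\ldots,m$ with a constant $\omega\in(0,2)$ is convergent \cite{Tanabe,Natterer}. Its worst-case accuracy can be found exactly.

\begin{thm}\label{thm.classical}
Suppose $m\ge2$ and $\|a_i\|=1$ for all $i$. The sweep $1,\ldots,m$ with constant $\omega\in(0,2)$ satisfies
\[
  \mu\le\frac{\omega}{2-\omega}\cot\frac{\pi}{2m},
\]
and the right side is the supremum of $\mu$ over such matrices. In particular, for $\omega=1$ the supremum of the ratio of $\|Ay_\infty-b\|$ to the minimal residual is $1/\sin(\pi/2m)$.
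\end{thm}

\begin{proof}
After a translation we may assume $x^\dagger=0$, that is, $A^Tb=0$. Run the sweep from $y=y_\infty$, and write $x_t=x_{t-1}+\lambda_ta_t$ and $d_t=x_t-y$. Then $d_0=d_m=0$, so $A^T\lambda=0$. With $\xi_t=\frac12\langle a_t,d_{t-1}+d_t\rangle$, the steps \eqref{step} read
\begin{align}\label{loop}
  b-Ay=\Big(\frac1\omega-\frac12\Big)\lambda+\xi .
\end{align}
Moreover $\langle\lambda,\xi\rangle=\frac12\sum_t(\|d_t\|^2-\|d_{t-1}\|^2)=0$. Taking the inner product of \eqref{loop} with $\lambda$ and with $Ay$ gives
\[
  \|\lambda\|\le\frac{2\omega}{2-\omega}\|b\|,\qquad\|Ay\|\le\|\xi\|.
\]
The discrete Wirtinger inequality \cite{FTT} states that if $d_0=d_m=0$, then $4\sin^2(\pi/2m)\sum\|d_t\|^2\le\sum\|d_t-d_{t-1}\|^2$. Therefore
\[
  \|\xi\|^2\le\sum_t\Big\|\frac{d_{t-1}+d_t}2\Big\|^2
  =\sum_t\|d_t\|^2-\frac{\|\lambda\|^2}4\le\frac14\cot^2\Big(\frac\pi{2m}\Big)\|\lambda\|^2,
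\]
which proves the bound.

For sharpness we use nearly parallel rows, as in \cite{SY}. Let
\[
  \lambda^0_t=\sin\frac{\pi t}m-\sin\frac{\pi(t-1)}m,
\]
so that $\lambda^0$ is orthogonal to $\mathbf 1=(1,\ldots,1)^T$. Let $P$ be the orthogonal projection onto $(\lambda^0)^\perp$. For $\delta>0$, put $G=D_\delta(\mathbf 1\mathbf 1^T+\delta P)D_\delta$, where the positive diagonal matrix $D_\delta$ makes the diagonal of $G$ equal to one. Then $A=G^{1/2}$ has unit rows, and $N(A^T)$ is spanned by $b=D_\delta^{-1}\lambda^0$.

For this $b$, the vector $\lambda$ is a multiple of $b$ and $\xi\perp b$. So \eqref{loop} gives $\lambda=\frac{2\omega}{2-\omega}b$ and $Ay=-\xi$. As $\delta\to0$,
\[
  \xi_t=\sum_{j<t}G_{tj}\lambda_j+\frac{\lambda_t}2\longrightarrow
  \frac{\omega}{2-\omega}\Big(\sin\frac{\pi(t-1)}m+\sin\frac{\pi t}m\Big).
\]
Hence $\|Ay\|/\|b\|\to\frac\omega{2-\omega}\cot\frac\pi{2m}$.
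\end{proof}

So a sweep with constant relaxation has bounded worst-case accuracy only if $\omega=O(1/m)$. Section \ref{sec.tests} shows that, for $\omega\le1$, no other order of the rows avoids this.

\section{Cycles that satisfy the Tikhonov inequality}\label{sec.main}

Fix $\theta$ and $\varepsilon$ as in Theorem \ref{thm.main}, and put
\[
  \bt=(1+\varepsilon)\theta,\qquad\Lambda=1+\bt\|A\|_F^2 .
\]
For $v,w\in\mathbb R^m$, write
\[
  q(v)=2\langle w,v\rangle+v^TGv,\qquad\eta=w+Gv.
\]
We construct the cycle backwards, by means of the steps \eqref{dualstep}.

\begin{defn}
A cycle is \textbf{admissible} if, for all $v^0,w\in\mathbb R^m$, the steps \eqref{dualstep} take $v^0$ to a vector $v$ with
\begin{align}\label{dual}
  \|v\|^2/\bt+q(v)\le\|v^0\|^2/\theta .
\end{align}
\end{defn}

\begin{lem}\label{lem.duality}
The reverse of an admissible cycle satisfies \eqref{prox}.
\end{lem}

\begin{proof}
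Let the admissible cycle have the matrix $B^T$, so that its reverse has the matrix $B$. Put $e=y-x$ and $r=b-Ax$. Then
\[
  e^+:=y^+-x=e+A^TB(r-Ae),\qquad r^+:=b-Ay^+=r-Ae^+ .
\]
For $z\in\mathbb R^n$ and $v^0\in\mathbb R^m$, take $w=Az$ and $v=v^0-B^T(w+Gv^0)$. Substitution gives
\begin{align}\label{adjoint}
  \langle z,e^+\rangle-\langle v^0,r^+\rangle=\langle z+A^Tv,e\rangle-\langle v,r\rangle .
\end{align}
Here $q(v)=\|z+A^Tv\|^2-\|z\|^2$, so \eqref{dual} becomes
\[
  \|z+A^Tv\|^2+\|v\|^2/\bt\le\|z\|^2+\|v^0\|^2/\theta .
\]
Choose $z=e^+$ and $v^0=-\theta r^+$. The right side of this inequality and the left side of \eqref{adjoint} both equal $J=\|e^+\|^2+\theta\|r^+\|^2$. By the Cauchy-Schwarz inequality, $J\le J^{1/2}(\|e\|^2+\bt\|r\|^2)^{1/2}$, which is \eqref{prox}.
\end{proof}

For $0<s\le\bt$, define
\begin{align*}
  &W=w^T(I+\bt G)^{-1}w,\qquad\Gamma=\|v^0\|^2+\bt^2W,\\
  &\En(s,v)=\|v\|^2+s\,q(v)+\tfrac12s^2W.
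\end{align*}
Since $\varepsilon\le1/2$, a cycle is admissible if its final vector $v$ always satisfies
\begin{align}\label{goal}
  \En(\bt,v)\le\|v^0\|^2+\varepsilon\Gamma .
\end{align}
We will raise $s$ from a small value to $\bt$, and use row steps to pay for the increase of $\En$.

\begin{lem}\label{lem.energy}
Let $0<s\le s'\le\bt$. For all $v^0,v,w\in\mathbb R^m$, the following statements hold.
\begin{enumerate}[\normalfont(i)]
\item $\En(s,v)\ge-\Gamma$. If $\En(s,v)\le2\Gamma$, then
\[
  \|v\|^2\le8\Gamma,\qquad\eta_i^2\le\frac{6(1+s\|a_i\|^2)}{s^2}\,\Gamma,\qquad q(v)+s'W\le\frac3s\,\Gamma .
\]
\item $\En(s',v)-\En(s,v)\le(s'-s)\big(q(v)+s'W\big)$.
\item $2\langle v,\eta\rangle+s\|\eta\|^2\ge q(v)+sW$.
\item $\En(s,v-\tau\eta_i\mathbf e_i)-\En(s,v)=-2\tau v_i\eta_i-\tau k\eta_i^2$, where $k=2s-\tau(1+s\|a_i\|^2)$.
\item $\En(s,v^0)\le\|v^0\|^2+(3\Lambda s/\bt)\Gamma$.
\end{enumerate}
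\end{lem}

\begin{proof}
Let $W_s=w^T(I+sG)^{-1}w$. Diagonalizing $G$ shows that $W_s\ge W$ and $s^2W_s\le\bt^2W\le\Gamma$.

(i) With $v^*=-s(I+sG)^{-1}w$, we have
\[
  \|v\|^2+sq(v)=(v-v^*)^T(I+sG)(v-v^*)-s^2W_s.
\]
This gives $\En\ge-\Gamma$. If $\En\le2\Gamma$, then the first term on the right is at most $3\Gamma$. Also $\|v^*\|^2\le s^2W_s\le\Gamma$, so $\|v\|^2\le8\Gamma$. Next, $\eta=G(v-v^*)+(I+sG)^{-1}w$, and therefore
\[
  \eta_i^2\le2\|a_i\|^2(v-v^*)^TG(v-v^*)+2W_s\le6\|a_i\|^2\Gamma/s+2\Gamma/s^2 .
\]
The last bound follows from $sq(v)\le\En\le2\Gamma$ and $s'W\le\Gamma/\bt$.

Statements (ii) and (iv) follow by expanding the definition.

(iii) The left side equals $q(v)+v^TGv+s\|w+Gv\|^2$. The sum of the last two terms is minimal at $v=v^*$, where it equals $sW_s\ge sW$.

(v) Since $\|w\|^2\le\Lambda W$, we have $2\langle w,v^0\rangle\le\sqrt\Lambda\,\Gamma/\bt$. Also $(v^0)^TGv^0\le\Lambda\Gamma/\bt$ and $sW\le\Gamma/\bt$.
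\end{proof}

Once some steps \eqref{dualstep} have been fixed, the current $v$ and $\eta$ are linear functions of $(v^0,w)\in\mathbb R^{2m}$. On this space we use coordinates in which the positive definite form $\Gamma$ is the identity. We identify linear forms, such as $v_i$ and $\eta_i$, with vectors. We identify quadratic forms, such as $\En$, $q(v)$ and $\|v\|^2$, with symmetric matrices of order $2m$. An inequality between quadratic forms that holds for all $(v^0,w)$ is then an inequality in the order $\preceq$.

Put $\alpha=\varepsilon/(12\ln(1/\varepsilon))$. For a symmetric matrix $X$ of order $2m$, define
\[
  F(X)=\max\{\ln\det(uI+X)-2mu/\alpha:\ uI+X\succ0\}.
\]
The maximizer $u(X)$ is unique and is determined by $\tr(uI+X)^{-1}=2m/\alpha$.

\begin{lem}\label{lem.barrier}
{\normalfont(i)} If $Z=u(X')I+X'$, then $F(X)\le F(X')+\tr\big(Z^{-1}(X-X')\big)$.

{\normalfont(ii)} If $X\preceq2I$ and $F(X)\ge2m(\ln\alpha-3)$, then $X\succeq-\varepsilon I$.
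\end{lem}

\begin{proof}
(i) By concavity, $\ln\det(uI+X)\le\ln\det Z+\tr\big(Z^{-1}(uI+X-Z)\big)$. Now use $\tr Z^{-1}=2m/\alpha$.

(ii) The number $u=u(X)$ satisfies $u/\alpha-\ln(u+2)\le3-\ln\alpha$, and the left side is increasing for $u\ge0$. Let $t=\ln(1/\varepsilon)\ge\ln2$. At $u=\varepsilon$, the left side is at least
\[
  12t-\ln(5/2)>3+t+\ln(12t)=3-\ln\alpha .
\]
So $u(X)\le\varepsilon$, and $X\succ-u(X)I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
We build an admissible cycle and then reverse it. At every stage let
\[
  X=\|v^0\|^2-\En(s,v).
\]
By Lemma \ref{lem.energy}(i), $X\preceq2I$. Start with $v=v^0$ and $s=s_0=\alpha\bt/(3\Lambda)$. Then $X\succeq-\alpha I$ by Lemma \ref{lem.energy}(v), and the choice $u=2\alpha$ shows that
\begin{align}\label{invariant}
  F(X)\ge2m(\ln\alpha-2).
\end{align}
We show that \eqref{invariant} can be maintained while $s$ is raised to
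\begin{align}\label{raise}
  s'=s+h,\qquad h=\min\Big\{\bt-s,\ \Big(2\|A\|_F^2+\frac{34m}{\alpha s}\Big)^{-1}\Big\},
\end{align}
and at most one row step is appended.

\emph{First, we raise $s$.} By \eqref{invariant} and Lemma \ref{lem.barrier}(ii), $\En(s,v)\le2\Gamma$. Let $X'=\|v^0\|^2-\En(s',v)$ and $Z=u(X')I+X'$. For a quadratic form $f$, write $[f]=\tr(Z^{-1}f)$, so that $[\Gamma]=2m/\alpha$. By Lemma \ref{lem.barrier}(i) and Lemma \ref{lem.energy}(ii),
\[
  F(X')\ge F(X)-\ell,\qquad\text{where }\ \ell=h\,[q(v)+s'W].
\]
Lemma \ref{lem.energy}(i) gives $\ell\le6mh/(\alpha s)<1$. So Lemma \ref{lem.barrier}(ii) also applies to $X'$. It gives $\En(s',v)\le2\Gamma$, and hence $\|v\|^2\le8\Gamma$. If $\ell\le0$, then $X'$ satisfies \eqref{invariant} and no step is needed. Assume $\ell>0$.

\emph{Secondly, we choose a row.} Define
\begin{align}\label{choice}
\begin{aligned}
  &p_i=[v_i^2],\qquad c_i=[v_i\eta_i],\qquad d_i=[\eta_i^2],\\
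  &\tau_i=\frac{s'}{1+p_i+s'\|a_i\|^2},\qquad g_i=2c_i+s'd_i .
\end{aligned}
\end{align}
Note that $\tau_i\|a_i\|^2\in(0,1)$. Since $\sum_ip_i\le8[\Gamma]=16m/\alpha$, we have
\[
  \sum_i\frac1{\tau_i}\le\|A\|_F^2+\frac{17m}{\alpha s}\le\frac1{2h}.
\]
By Lemma \ref{lem.energy}(iii), $\sum_ig_i\ge\ell/h>0$. Therefore some row $i$ satisfies
\[
  \tau_ig_i\ge\frac{\sum_jg_j}{\sum_j1/\tau_j}\ge2\ell .
\]

\emph{Thirdly, we make the step} $v\leftarrow v-\tau_i\eta_i\mathbf e_i$. By Lemma \ref{lem.energy}(iv), it changes $X'$ to
\[
  X''=X'+U\begin{pmatrix}0&\tau_i\\\tau_i&\tau_ik\end{pmatrix}U^T,
  \qquad k=2s'-\tau_i(1+s'\|a_i\|^2),
\]
where the two columns of $U$ are the linear forms $v_i$ and $\eta_i$. We have
\[
  U^TZ^{-1}U=\begin{pmatrix}p_i&c_i\\c_i&d_i\end{pmatrix},\qquad k-\tau_ip_i=s'.
\]
So $Z''=u(X')I+X''$ satisfies
\[
  \frac{\det Z''}{\det Z}=(1+\tau_ic_i)^2+\tau_id_i(k-\tau_ip_i)\ge1+\tau_ig_i\ge1+2\ell\ge e^{\ell},
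\]
where the last step uses $0<\ell<1$. The update has at most one negative eigenvalue, so $Z''$ has at most one non-positive eigenvalue. Its determinant is positive, and hence $Z''\succ0$. Thus $F(X'')\ge F(X')+\ell\ge F(X)$, and \eqref{invariant} is maintained.

When $s$ reaches $\bt$, Lemma \ref{lem.barrier}(ii) gives \eqref{goal}. The cycle is therefore admissible, and Lemma \ref{lem.duality} yields \eqref{prox} for its reverse.

It remains to count the stages. In every stage except possibly the last, $h/s\le1$ and
\[
  1=2\|A\|_F^2h+\frac{34m}\alpha\cdot\frac hs\le2\|A\|_F^2(s'-s)+\frac{50m}\alpha\ln\frac{s'}s .
\]
Summing gives
\[
  N\le1+2\bt\|A\|_F^2+\frac{50m}\alpha\ln\frac{3\Lambda}\alpha .
\]
Since $2\bt\le3\theta$ and $\ln(3\Lambda/\alpha)=O(L)$, this implies \eqref{length}.
\end{proof}

The choice of rows above uses the whole matrix. If a longer cycle is acceptable, the rows can be drawn at random and only their norms are needed.

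\begin{thm}\label{thm.random}
Let $\theta,\varepsilon,L$ be as in Theorem \ref{thm.main}, and let $0<\varphi<1$. There is a random cycle with all $\omega_t\in(0,1)$, whose distribution depends only on $\theta,\varepsilon,\varphi$ and the row norms of $A$, and whose length is
\[
  N\le C_1\,\varepsilon^{-2}L\ln(2m/\varphi)\,\big(\theta\|A\|_F^2+mL\big).
\]
With probability at least $1-\varphi$, it is the reverse of an admissible cycle, and so it satisfies \eqref{prox} for all $b,x,y$ simultaneously. Here $C_1$ is an absolute constant.
\end{thm}

\begin{proof}
Put
\begin{align}\label{parameters}
  L_0=\ln\frac{9\Lambda}\varepsilon,\qquad\gamma=\frac3\varepsilon\ln\frac{2m}\varphi,\qquad\beta=\frac\varepsilon{576\gamma L_0}.
\end{align}
Start with $v=v^0$ and $s=\bt e^{-L_0}$. In each stage let
\begin{align}\label{randomstage}
  h=\min\Big\{\bt-s,\frac{\beta s}{m+s\|A\|_F^2}\Big\},\qquad
  \pi_i=\frac{1+s\|a_i\|^2}{m+s\|A\|_F^2},\qquad\tau_i=\frac h{\pi_i}.
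\end{align}
Raise $s$ to $s'=s+h$. Then draw $i$ independently with probability $\pi_i$, and make the step \eqref{dualstep} with row $i$ and parameter $\tau_i$. We have
\begin{align}\label{tausmall}
  \tau_i(1+s'\|a_i\|^2)\le\beta s',
\end{align}
so all relaxation parameters are below $1$. Counting as before gives $N\le1+\beta^{-1}(\bt\|A\|_F^2+2mL_0)$, which implies the stated length.

Let $Y=\En(s,v)-\|v^0\|^2$. Initially $Y\preceq(\varepsilon/3)I$, by Lemma \ref{lem.energy}(v). For the analysis, freeze $Y$ at the first end of a stage at which $Y\preceq\varepsilon I$ fails. Consider a stage before that time, and condition on the past. It changes $Y$ to $Y'=Y+R+\Delta$, where $R$ comes from raising $s$ and $\Delta$ comes from the random step. By Lemma \ref{lem.energy}(i) and (ii),
\[
  \En(s',v)\le(3/2+3\beta)\Gamma\le2\Gamma.
\]
By \eqref{tausmall}, the number $k$ in Lemma \ref{lem.energy}(iv), taken at $s'$, lies in $[3s'/2,2s']$. Since $\pi_i\tau_i=h$, parts (ii), (iii) and (iv) of that lemma give
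\begin{align}\label{drift}
  R+\mathbb E\Delta\preceq-\tfrac12hs'\|\eta\|^2 .
\end{align}

Next we bound the fluctuation. Let $\nu$ and $\chi$ be the vectors that represent the forms $v_i$ and $\eta_i$, and let $f=\nu+k\chi/2$. Then $\Delta=-\tau_i(f\chi^T+\chi f^T)$. Lemma \ref{lem.energy}(i) and \eqref{tausmall} give
\[
  \|\nu\|^2\le8,\qquad\tau_i\|\chi\|^2\le6\beta/s',\qquad\tau_i\|f\|^2\le28\beta s'.
\]
Consequently $\|\Delta\|\le26\beta$, and
\[
  \Delta^2\preceq2\tau_i^2\big(\|\chi\|^2ff^T+\|f\|^2\chi\chi^T\big)
  \preceq\beta\tau_i\Big(\frac{24}{s'}\nu\nu^T+80s'\chi\chi^T\Big).
\]
Using $\|v\|^2\le8\Gamma$, we obtain
\[
  \mathbb E\Delta^2\preceq\beta h\Big(\frac{192}{s'}I+80s'\|\eta\|^2\Big).
\]
Since $\gamma\beta\le1/160$, we have $\|\gamma\Delta\|\le1$, and so $\ln\mathbb Ee^{\gamma\Delta}\preceq\gamma\mathbb E\Delta+\gamma^2\mathbb E\Delta^2$. Together with \eqref{drift}, this gives
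\[
  \gamma R+\ln\mathbb Ee^{\gamma\Delta}\preceq192\gamma^2\beta\,\frac h{s'}\,I.
\]

For a fixed symmetric $H$ and a random symmetric $V$, Lieb's theorem gives $\mathbb E\tr e^{H+V}\le\tr\exp(H+\ln\mathbb Ee^V)$; see \cite[Corollary 3.3]{Tropp}. Therefore
\[
  \mathbb E\tr e^{\gamma Y'}\le e^{192\gamma^2\beta h/s'}\tr e^{\gamma Y}.
\]
The sum of $h/s'$ over all stages is at most $L_0$. By Markov's inequality, the probability that $Y$ is ever frozen is at most
\[
  2m\exp\big(\gamma\varepsilon/3+192\gamma^2\beta L_0-\gamma\varepsilon\big)=2me^{-\gamma\varepsilon/3}=\varphi .
\]
Otherwise \eqref{goal} holds and the cycle is admissible. We output its reverse.
\end{proof}

\section{The convergence theory of the cycle, its reverse and its symmetric form}\label{sec.conv}

In this section, $\mathcal C$ is the reverse of an admissible cycle. For example, it can be the cycle of Theorem \ref{thm.main} or a successful draw in Theorem \ref{thm.random}. Its matrices are $B$ and $Q$.

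\begin{cor}\label{cor.limit}
The cycle $\mathcal C$ is convergent, and
\begin{align}\label{consequences}
\begin{aligned}
  &QQ^T\preceq(I+\theta A^TA)^{-1},\qquad\varrho^2\le\frac1{1+\theta\sigma^2},\\
  &\mu\le\sqrt\varepsilon,\qquad\|T-A^\dagger\|\le\sqrt\varepsilon\,\|A^\dagger\|.
\end{aligned}
\end{align}
Moreover, for all $b$, $x$, $y_0$ and $k\ge1$,
\begin{align}\label{sublinear}
  \frac1k\sum_{j=1}^k\|Ay_j-b\|^2\le(1+\varepsilon)\|Ax-b\|^2+\frac{\|y_0-x\|^2}{k\theta}.
\end{align}
\end{cor}

\begin{proof}
For $b=0$ and $x=0$, \eqref{prox} says that $\|(I+\theta A^TA)^{1/2}Q\|\le1$. This gives the first two bounds. For $y=y^+=y_\infty$ and $x=x^\dagger$, it gives \eqref{mu} with $\varepsilon$ in place of $\mu^2$. The range of $T-A^\dagger$ lies in $R(A^T)$, so $\|T-A^\dagger\|\le\mu/\sigma$. Summing \eqref{prox} over $k$ cycles gives \eqref{sublinear}.
\end{proof}

Taking $\theta=\sigma^{-2}$ in Theorem \ref{thm.main} gives a cycle with $\varrho^2\le1/2$, $\mu^2\le\varepsilon$ and
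\begin{align}\label{kappalength}
  N\le3\kappa_F^2+O\big(m\varepsilon^{-1}\ln(1/\varepsilon)\ln(\kappa_F/\varepsilon)\big),
\end{align}
as stated in the abstract.

The cycle $\mathcal C$ controls the residual. Its reverse controls the error.

\begin{cor}\label{cor.regularization}
Let $y^-$ be the result of running the reverse of $\mathcal C$ once from $y$. For all $b,x,y$,
\begin{align}\label{reverse}
  \|y^--x\|^2\le(y-x)^T(I+\theta A^TA)^{-1}(y-x)+(1+\varepsilon)\theta\|Ax-b\|^2 .
\end{align}
In particular, suppose $\|Ax-b\|\le\delta$ and $y-x=(A^TA)^\nu\xi$, with $\|\xi\|\le\rho$, $0<\nu\le1/2$ and $\delta,\rho>0$. If $\mathcal C$ is built for $\theta=(\rho/\delta)^{2/(2\nu+1)}$, then
\[
  \|y^--x\|\le\sqrt{2+\varepsilon}\;\rho^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)} .
\]
\end{cor}

\begin{proof}
Let $r=b-Ax$, take any decomposition $y-x=z+A^Tv^0$, and put $w=Az-r$. By Lemma \ref{lem.form}, $y^--x=z+A^Tv$ with $v=v^0-B^T(w+Gv^0)$. Now
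\[
  q(v)=\|y^--x\|^2-\|z\|^2-2\langle r,v\rangle .
\]
So \eqref{dual} gives
\[
  \|y^--x\|^2\le\|z\|^2+\frac{\|v^0\|^2}\theta+2\langle r,v\rangle-\frac{\|v\|^2}\bt
  \le\|z\|^2+\frac{\|v^0\|^2}\theta+\bt\|r\|^2 .
\]
Minimizing over the decompositions proves \eqref{reverse}. The last statement follows from $\lambda^{2\nu}/(1+\theta\lambda)\le\theta^{-2\nu}$ for $\lambda\ge0$.
\end{proof}

This is the optimal order for these source conditions, and the constant does not depend on $A$, $m$ or $n$. Finally we consider the symmetric form.

\begin{cor}\label{cor.symmetric}
Run the reverse of $\mathcal C$ and then $\mathcal C$. This cycle has the symmetric matrix $\tilde B=B+B^T-BGB^T$ and the iteration matrix $QQ^T$. Its limit satisfies
\[
  \|Ay_\infty-b\|^2\le2(1+\varepsilon)\|Ax^\dagger-b\|^2 .
\]
On $R(A^T)$, the matrix $A^T\tilde BA$ is positive definite, with condition number at most $1+1/(\theta\sigma^2)$.
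\end{cor}

\begin{proof}
The formulas follow from Lemma \ref{lem.form}. By \eqref{reverse} and \eqref{prox}, the result $y^+$ of the symmetric cycle satisfies
\[
  \theta\|Ay^+-b\|^2+\|y^+-x\|^2\le\|y-x\|^2+2\bt\|Ax-b\|^2.
\]
Take $y=y^+=y_\infty$ and $x=x^\dagger$. The last statement follows from $A^T\tilde BA=I-QQ^T$ and \eqref{consequences}.
\end{proof}

\begin{rem}
Take $\varepsilon=1/2$ and $\theta=m/\|A\|_F^2$ in Theorem \ref{thm.main}. The symmetric cycle then has length $O(m\ln(2m))$, and the condition number above is at most $1+\kappa_F^2/m$. The CGMN method \cite{BE} applies conjugate gradients to $A^T\tilde BAy=A^T\tilde Bb$, at the cost of one symmetric cycle per iteration. By the standard estimate for conjugate gradients, it halves the energy-norm distance to $y_\infty$ within
\[
  O\big((m+\sqrt m\,\kappa_F)\ln(2m)\big)
\]
row steps. For every $b$, the residual of $y_\infty$ is at most $\sqrt3$ times the minimum.
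\end{rem}

\section{The related algorithms}\label{sec.alg}

Both constructions are independent of $b$. The output consists of $N$ indices and $N$ numbers, which can be stored and reused. The dense matrix $B$ never has to be formed, since \eqref{standard} is evaluated by the steps \eqref{step}.

\medskip
\noindent\textbf{Algorithm 1} (the cycle of Theorem \ref{thm.main}).
\begin{enumerate}[1.]
\item Set $s=\alpha\bt/(3\Lambda)$. Store $v=v^0$ as a linear function of $(v^0,w)$.
\item Compute $h$ and $s'$ from \eqref{raise}, and form $X'=\|v^0\|^2-\En(s',v)$.
\item Solve $\tr(uI+X')^{-1}=2m/\alpha$ for $u>-\lambda_{\min}(X')$. Compute $\ell$ and the numbers \eqref{choice}.
\item If $\ell>0$, choose $i$ maximizing $\tau_ig_i$, update $v\leftarrow v-\tau_i\eta_i\mathbf e_i$, and put $(i,\tau_i\|a_i\|^2)$ at the front of the list.
\item Set $s=s'$. If $s<\bt$, return to step 2. Otherwise output the list.
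\end{enumerate}

\noindent\textbf{Algorithm 2} (the cycle of Theorem \ref{thm.random}).
\begin{enumerate}[1.]
\item Compute $L_0$ and $\beta$ from \eqref{parameters}, and set $s=\bt e^{-L_0}$.
\item Compute $h,\pi_i,\tau_i$ from \eqref{randomstage}. Draw $i$ with probability $\pi_i$, and put $(i,\tau_i\|a_i\|^2)$ at the front of the list.
\item Set $s=s+h$. If $s<\bt$, return to step 2. Otherwise output the list.
\end{enumerate}

Each stage of Algorithm 1 works with dense matrices of order $2m$. It therefore costs more than solving one system directly, and it is of use only when many systems share the same matrix. For normalized rows, Algorithm 2 does not look at $A$ at all. It draws rows uniformly, and the relaxation parameter decreases along the cycle, geometrically in the last part. We have not optimized the absolute constants, and they are large.

\section{Test problems and lower bounds}\label{sec.tests}

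We report no numerical experiments. Instead we examine problems on which every cycle can be analyzed by hand. In this section, all cycles are convergent and have $\omega_t\in(0,1]$.

Suppose that $l$ rows of $A$ equal the same unit vector $a$, and that all other rows are orthogonal to $a$. Number the steps on these $l$ rows backwards from the end of the cycle, continuing periodically. Let their rows be $i(1),i(2),\ldots$ and their relaxation parameters be $\omega_{(1)},\omega_{(2)},\ldots$. Then
\[
  \langle a,y_\infty\rangle=\sum_jw_jb_{i(j)},\qquad w_j=\omega_{(j)}\prod_{k<j}(1-\omega_{(k)})\ge0,\qquad\sum_jw_j=1 .
\]
Let $\hat w\in\mathbb R^l$ collect the total weight of each row. Take $b=\hat w-\mathbf 1/l$ on these rows and $b=0$ elsewhere. This gives
\begin{align}\label{group}
  1+\mu^2\ge l\|\hat w\|^2\ge l\sum_jw_j^2 .
\end{align}

\begin{thm}\label{thm.lower}
\leavevmode
\begin{enumerate}[\normalfont(i)]
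\item For $A=\mathbf 1\in\mathbb R^{m\times1}$, every cycle with $\mu\le1$ has $N\ge m/2$.
\item For every $\kappa\ge\sqrt2$, there is a $2\times2$ matrix with $\kappa_F=\kappa$ for which every cycle with $\varrho^2\le1/2$ has $N\ge\kappa_F^2/7$.
\item For every even $m$, there is a matrix with $m$ unit rows and $\kappa_F^2=m$ for which every cycle with a constant relaxation parameter, $\mu\le1$ and $\varrho^2\le1/2$ has $N\ge m^2/60$.
\item Let $m=2^J$. For $0\le j\le J$, let $A_j$ consist of mutually orthogonal groups of $2^j$ equal unit rows. A cycle that has $\mu\le1$ and $\varrho\le1/2$ for $k$ of these matrices has $N\ge km/256$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The vector $\hat w$ has sum $1$ and at most $N$ non-zero entries. So \eqref{group} gives $2\ge m/N$.

(ii) Take the rows $(\cos\phi,\pm\sin\phi)$ with $\sin\phi=1/\kappa$, and take $b=0$. The wedge $|x_1|\cos\phi\le x_2\sin\phi$ has opening $2\phi\le\pi/2$ and is bounded by the two lines of the system. Hence it is invariant under all steps. In the wedge we have $|\langle a_i,x\rangle|\le2x_2\sin\phi$, so each step keeps at least the fraction $1-2/\kappa^2$ of $x_2$. Starting from $(0,1)^T$ gives $\varrho\ge1-2N/\kappa^2$, and the claim follows.

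(iii) Let $l=m/2$, and let $A$ be block diagonal with the blocks $\mathbf 1\in\mathbb R^{l\times1}$ and $I_l$. For a constant $\omega$, \eqref{group} gives $2\ge l\omega/(2-\omega)$, so $\omega\le4/l$. Some row of the second block is used at most $N/l$ times. Hence $\varrho\ge1-\omega N/l\ge1-4N/l^2$, and the claim follows.

(iv) Consider one of the $k$ matrices, and one of its groups, of size $l=2^j$. Let $M$ be the first index with $\prod_{i\le M}(1-\omega_{(i)})\le1/2$. Since $\varrho\le1/2$, these $M$ steps lie within one period. For $i\le M$ we have $w_i\ge\omega_{(i)}/2$. So the definition of $M$ and \eqref{group} give
\[
  \sum_{i\le M}\omega_{(i)}\ge\frac12,\qquad\sum_{i\le M}\omega_{(i)}^2\le\frac8l .
\]
The terms larger than $32/l$ contribute at most $1/4$ to the first sum. Adding over the $m/l$ groups gives
\[
  l\sum_{t:\ \omega_t\le32/l}\omega_t\ge\frac m4 .
\]
Now add over the $k$ values of $l$. The powers of two not exceeding $32/\omega_t$ have sum at most $64/\omega_t$. Hence each step contributes at most $64$, and $64N\ge km/4$.
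\end{proof}

Parts (i) and (ii) show that neither $m$ nor $\kappa_F^2$ can be removed from \eqref{kappalength}. On the matrix of part (iii), a constant relaxation parameter needs order $m^2$ steps in every row order, while \eqref{kappalength} gives $O(m\ln m)$. By \eqref{group}, every unrelaxed cycle, including the symmetric method of \cite{Kang}, has $1+\mu^2\ge m$ on the matrix of part (i).

Part (iv) concerns cycles chosen without looking at $A$. If such a random cycle succeeds on each $A_j$ with probability at least $1/2$, then its expected length is at least $m\log_2m/512$. Theorem \ref{thm.random} with $\theta=3$ and $\varepsilon=\varphi=1/2$ achieves length $O(m\ln^3m)$ for $m\ge2$.

\section{Conclusion}

For $m$ normalized equations, the classical Kaczmarz-Tanabe limit can miss the minimal residual by the factor $1/\sin(\pi/2m)$, and a constant relaxation parameter corrects this only at a large cost in speed. This defect comes from the choice of cycle. Every matrix without zero rows has a relaxed cycle whose Tanabe inverse is within relative distance $\sqrt\varepsilon$ of $A^\dagger$, and which halves the squared distance to its limit in $3\kappa_F^2$ steps plus a term nearly linear in $m/\varepsilon$. The reverse of such a cycle, built for a suitable $\theta$, is an order-optimal regularization method for source exponents up to $1/2$.

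Two questions remain open. We have shown that a logarithmic factor is necessary only for cycles chosen independently of the matrix, and we do not know whether it is needed in Theorem \ref{thm.main}. We also do not claim that the dependence on $\varepsilon$ is optimal.

\end{document}
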